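# Tight Limits on the Disagreement Caused by Byzantine Adversaries in Distance-Filtered Distributed Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Resilient distributed optimization asks networked agents to approach a minimizer of their average cost, and to agree with each other, although each may have $F$ Byzantine neighbors. For convex costs on $\mathbb R^d$ with bounded subgradients and step-sizes of order $1/k$, Kuwaranancharoen, Xin and Sundaram proposed two algorithms. The first combines a distance filter with a min-max filter and reaches consensus on $((2d+1)F+1)$-robust networks. The second uses only the distance filter and needs only $(2F+1)$-robustness, but has no consensus guarantee. In this paper, we determine how far these consensus results can be improved. Suppose that every regular agent with a Byzantine in-neighbor can reach all regular agents through regular agents, as is automatic in undirected $(2F+1)$-robust networks. We show that the squared disagreement of the second algorithm, summed over iterations $K$ to $2K$, is then bounded in $K$. Hence its running averages reach consensus at rate $O(K^{-1/2})$ in every dimension. For $d\ge2$, equal weights and smooth non-degenerate costs, we prove the converse: one Byzantine link can enforce every disagreement profile that this bound allows, up to a constant factor, and the reachability condition is necessary. An example shows that no averaging of past states has a better worst-case rate. Finally, for every $d$ and $F$, we construct an undirected $(2d+1)F$-robust network on which the first algorithm disagrees forever.

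## 1 Introduction

In distributed optimization, agents exchange estimates with their neighbors in order to minimize the average of their costs. When some agents are Byzantine, the exact minimizer is in general out of reach. For scalar problems, discarding extreme values nevertheless lets the regular agents reach consensus within the interval spanned by their own minimizers [1, 2].

Consensus is more expensive for vectors. Iterative methods that keep the states in the convex hull of the regular values need redundancy that grows linearly with the dimension [3]. Dimension-free agreement with relaxed validity is available on complete networks [4], and on undirected networks whose algebraic connectivity is large compared with the weight of the adversaries [5]. These conditions are of a different kind from graph robustness [6], which is the usual assumption in the scalar case.

The closest work to ours is that of Kuwaranancharoen, Xin and Sundaram [7], which extends [8]. Their agents agree asymptotically on an auxiliary point, and discard the neighboring states that lie farthest from it. This confines the regular states to a ball containing the true minimizer. Their Algorithm 1 also discards every state that is extreme in some component, and reaches consensus on $((2d+1)F+1)$-robust graphs. Their Algorithm 2 omits this step and works on $(2F+1)$-robust graphs, without a consensus guarantee. They observe that its trajectories appear to merge in simulations, and they ask for weaker network conditions that guarantee consensus. The related work [9] treats strongly convex costs and constant step-sizes, where the consensus guarantees are approximate. We know of no earlier result showing that the disagreement of Algorithm 2 vanishes in any sense.

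In this paper, we give matching upper and lower bounds. We use the assumptions of [7] throughout, and our lower bounds use equal weights.

First, we show that Algorithm 2 leaves the adversaries only a limited budget of disagreement, provided every regular agent that hears an adversary has a path of regular agents to all other regular agents. Disagreement above any fixed level then occurs in only $O(\log K)$ of the first $K$ iterations, and the running averages of the states reach consensus. The network conditions do not involve $d$.

Second, we show for $d\ge2$ that this budget is exact up to a constant factor. The lower bound holds on every such network that has an adversarial link. It applies to all smooth costs for which the auxiliary point minimizes no weighted average of the regular costs. In particular, the states themselves need not reach consensus. We also prove that the path condition cannot be dropped and that the rate of the running averages is optimal.

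Third, we show that the robustness required by Algorithm 1 cannot be lowered even by one. On our example, Algorithm 1 keeps two groups apart forever, whereas the running averages of Algorithm 2 agree under every attack. The min-max filter, which was added to obtain consensus, can therefore be what prevents it.

The upper bound builds on known ideas. Distances to a common reference point satisfy averaging inequalities, and this has been used to prove agreement in fault-free networks; see [10] and the fixed-point algorithm of [11]. Our Lemma 4.7 uses the standard argument for products of rooted graphs [12]. Averaging over time to obtain approximate agreement despite faults appears in Lamport's work on weak agreement [13].

Section 2 sets up the problem and Section 3 recalls the algorithms. Section 4 states the results and proves the upper bound. Section 5 discusses them, and Section 6 concludes. The lower bounds are proved in the appendices.

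## 2 Mathematical Notation and Problem Formulation

### 2.1 Linear Algebra

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. The standard basis vectors are $e_1,\dots,e_d$, and $x^{(\ell)}$ is the $\ell$-th component of $x$. For a real number $t$, let $t_+=\max\{t,0\}$.

### 2.2 Graph Theory

The network is a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ on $N$ agents. Agent $v_i$ receives messages from its in-neighbors $\mathcal N_i^{\rm in}$. The graph is undirected if every edge is present in both directions.

**Definition 2.1** ([6]). A set $\mathcal S\subseteq\mathcal V$ is *$r$-reachable* if one of its members has at least $r$ in-neighbors outside $\mathcal S$. The graph is *$r$-robust* if, of any two disjoint nonempty sets, at least one is $r$-reachable.

### 2.3 Adversarial Behavior

The agents are divided into a Byzantine set $\mathcal A$ and a regular set $\mathcal R$, with $n=|\mathcal R|\ge2$. Byzantine agents know the network, the costs and all current values. They may send arbitrary, and different, messages to different neighbors. A choice of all their messages is an *attack*. A Byzantine agent *echoes* if it sends each receiver that receiver's own current value. The set $\mathcal A$ is *$F$-local* if no regular agent has more than $F$ Byzantine in-neighbors.

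**Definition 2.2.** A regular agent is *exposed* if it has a Byzantine in-neighbor. It is a *root* if it has a directed path of regular agents to every other regular agent.

**Remark 1.** If $\mathcal G$ is undirected and $(2F+1)$-robust and $\mathcal A$ is $F$-local, every regular agent is a root. Otherwise the regular subgraph would have two connected components, and neither would be $(F+1)$-reachable.

### 2.4 Problem Formulation

Each regular agent $v_i$ has a cost $f_i:\mathbb R^d\to\mathbb R$ and a state $x_i[k]$, which estimates a minimizer of $\frac1n\sum_{v_i\in\mathcal R}f_i$. We study the *disagreement*

$$D[k]=\max_{v_i,v_j\in\mathcal R}\|x_i[k]-x_j[k]\|.$$

**Definition 2.3.** A nonnegative sequence $a$ is *enforceable* if there are an attack and a constant $c>0$ such that $D[k]\ge c\,a[k]$ for all large $k$. The *energy* of $a$ at scale $K\ge1$ is

$$E_K(a)=\sum_{k=K}^{2K-1}a[k]^2 .$$

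Our aim is to find out which sequences are enforceable.

## 3 Resilient Distributed Optimization Algorithms

### 3.1 The Algorithms

Besides its state, each regular agent keeps an auxiliary point $y_i[k]$. Both start at the same approximate minimizer of $f_i$. In all instances that we construct, this minimizer is exact.

**Algorithm 1** ([7]). At time $k$, each regular agent $v_i$ receives a state and an auxiliary point from each in-neighbor, and proceeds as follows.

1. *Distance filter.* Among the received states that are strictly farther from $y_i[k]$ than $x_i[k]$ is, discard the $F$ farthest.
2. *Min-max filter.* For each $\ell$, consider the states that survived Step 1. Among those with $\ell$-th component above $x_i^{(\ell)}[k]$, mark the $F$ with the largest such component. Among those below, mark the $F$ with the smallest. Then discard every marked state.
3. *Averaging.* Let $z_i[k]$ be a weighted average of the retained states, which include $x_i[k]$.
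4. *Gradient step.* Set $x_i[k+1]=z_i[k]-\eta[k]g_i[k]$ with $g_i[k]\in\partial f_i(z_i[k])$.
5. *Auxiliary update.* In each component separately, discard the $F$ largest received auxiliary values above the agent's own value and the $F$ smallest below it. Let $y_i^{(\ell)}[k+1]$ be a weighted average of the remaining values, including its own.

When fewer than $F$ values qualify, all of them are discarded or marked. Ties are broken arbitrarily.

**Algorithm 2** ([7]). Run Algorithm 1 without Step 2.

In the *standard implementation*, every average uses equal weights and ties are broken by a fixed ordering of the agents.

### 3.2 Example of Algorithm 2

Take the complete graph on five agents, one of them Byzantine, with $F=1$. Suppose that all regular states equal $(5,0)$ and all auxiliary points equal $(0,0)$. The message $(3,4)$ passes the distance filter and moves its receiver's average to $(4.6,0.8)$. Disagreement has thus been created from exact consensus. However, the receiver's squared distance to the auxiliary point has dropped from $25$ to $21.8$. We will see that such a loss spreads through the network, and that only the diminishing gradient steps can make up for it.

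## 4 Assumptions and Main Results

### 4.1 Assumptions

The following assumptions are those of [7], and they hold throughout.

**Assumption 4.1.** Each regular cost is convex, has a nonempty bounded set of minimizers, and has subgradients of norm at most $L$.

**Assumption 4.2.** The step-sizes are $\eta[k]=c_1/(k+c_2)$ with $c_1,c_2>0$.

**Assumption 4.3.** The set $\mathcal A$ is $F$-local, where $F\ge1$. In Steps 3 and 5, each retained value has weight at least $\omega>0$.

We use the following results without proof.

**Theorem 4.4** ([7, Section 4]). *Suppose $\mathcal G$ is $(2F+1)$-robust, and fix any attack.*

*(a) The regular auxiliary points converge exponentially fast to a common point $y[\infty]$.*

*(b) Under Algorithm 2, $\limsup_k\|x_i[k]-y[\infty]\|\le s^*$ for all $v_i\in\mathcal R$. Here $s^*$ is a finite radius determined by the regular costs and $y[\infty]$. Every minimizer of the average regular cost is also within $s^*$ of $y[\infty]$.*

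*(c) If $\mathcal G$ is $((2d+1)F+1)$-robust, then $D[k]\to0$ under Algorithm 1.*

### 4.2 Analysis of the Distance Filter

In this subsection the agents follow Algorithm 2 on a $(2F+1)$-robust graph. Write $y=y[\infty]$ and define

$$\rho_i[k]=\|x_i[k]-y\|,\qquad M[k]=\max_{v_i\in\mathcal R}\rho_i[k],\qquad \nu[k]=\max_{v_i\in\mathcal R}\|y_i[k]-y\|,$$

$$\varepsilon[k]=2\nu[k]+L\eta[k],\qquad \sigma[k]=\sum_{t=k}^{k+n-1}\varepsilon[t].$$

The first lemma says that a regular neighbor close to $y$ limits an agent's next distance from $y$, whether or not that neighbor is discarded.

**Lemma 4.5.** *Every state retained by a regular agent $v_i$ at time $k$ lies within $M[k]+2\nu[k]$ of $y$. If $v_j$ is $v_i$ itself or a regular in-neighbor of $v_i$, then*

$$\rho_i[k+1]\le\omega\rho_j[k]+(1-\omega)M[k]+\varepsilon[k].\tag{1}$$

*In particular, $M[k+1]\le M[k]+\varepsilon[k]$.*

*Proof.* All regular states lie within $M[k]+\nu[k]$ of $y_i[k]$. The received states beyond that distance are Byzantine, so there are at most $F$ of them and all are discarded. This proves the first claim.

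If $v_i$ discards $x_j[k]$, then $x_i[k]$ is closer to $y_i[k]$ than $x_j[k]$ is, and so $\rho_i[k]\le\rho_j[k]+2\nu[k]$. Thus $v_i$ always retains some state within $\rho_j[k]+2\nu[k]$ of $y$. That state has weight at least $\omega$, and the gradient step has length at most $L\eta[k]$. This gives (1). ∎

**Lemma 4.6.** *If $v_i$ is a root and $\|z_i[k]-y\|\le M[k]+2\nu[k]-\delta$ for some $\delta\ge0$, then*

$$M[k+n]\le M[k]-\omega^{n-1}\delta+\sigma[k].$$

*Proof.* Let $U_s=M[k]+\sum_{t=k}^{k+s-1}\varepsilon[t]$, so that $M[k+s]\le U_s$. We claim that

$$\rho_j[k+s]\le U_s-\omega^{s-1}\delta$$

whenever $v_j$ can be reached from $v_i$ by a regular path with at most $s-1$ edges. The case $s=1$ follows from the hypothesis. For the inductive step, apply (1) to the last agent of the path and its predecessor, or to $v_i$ and itself if the path has no edges. The case $s=n$ covers all regular agents. ∎

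Let $Q[k]$ be the largest value of $\|x-x_i[k]\|$ over regular agents $v_i$ and Byzantine states $x$ that $v_i$ retains at time $k$. Set $Q[k]=0$ if there are none, and let $p[k]=Q[k]+L\eta[k]$.

**Lemma 4.7.** *For all $k$,*

$$D[k+n]\le(1-\omega^n)D[k]+2\sum_{t=k}^{k+n-1}p[t].$$

*Proof.* Move the weight of each retained Byzantine state to the receiver's own state. Then

$$x_i[t+1]=\sum_{v_j\in\mathcal R}W_{ij}[t]x_j[t]+r_i[t],\qquad \|r_i[t]\|\le p[t],$$

where $W[t]$ is row-stochastic. Its diagonal entries, and its entries for retained regular neighbors, are at least $\omega$. Its other entries are zero.

Fix two regular agents. Let $\mathcal S_s$ and $\mathcal S'_s$ be the supports of their rows in $W[k+n-1]\cdots W[k+n-s]$, starting from singletons at $s=0$. Both sets are nondecreasing in $s$. While they are disjoint, one of them contains an agent with $2F+1$ in-neighbors outside that set. At most $F$ of these are Byzantine and at most $F$ are discarded, so that set grows at the next step. Hence $\mathcal S_n\cap\mathcal S_n'\neq\emptyset$.

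The two rows of the full product therefore share a column in which both entries are at least $\omega^n$. The corresponding averages of the states at time $k$ differ by at most $(1-\omega^n)D[k]$. The terms $r_i[t]$ contribute at most $\sum_tp[t]$ to each of the two states. ∎

### 4.3 Consensus at Almost All Iterations

**Theorem 4.8 (Disagreement budget).** *Suppose $\mathcal G$ is $(2F+1)$-robust and every exposed agent is a root. Under Algorithm 2, for every $d$ and every attack,*

$$\limsup_{K\to\infty}E_K(D)\le 36\,n^3\omega^{-3n}\,s^*(s^*+Lc_1).$$

*Proof.* Let $\lambda=\omega^n$ and fix $S>s^*$. By Theorem 4.4, $P[k]:=M[k]+2\nu[k]\le S$ for all large $k$. We first show that, for such $k$,

$$\frac{\lambda}{4S}\,Q[k]^2\le M[k]-M[k+n]+\sigma[k].\tag{2}$$

If $Q[k]=0$, this follows from Lemma 4.5. Otherwise $Q[k]$ is attained at an exposed agent $v_i$, which is a root. Let $\xi_a$ be its retained states and $w_a$ their weights. Two of these states are $Q[k]$ apart, so their squared distances to $z_i[k]$ sum to at least $Q[k]^2/2$. Therefore

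$$\|z_i[k]-y\|^2=\sum_aw_a\|\xi_a-y\|^2-\sum_aw_a\|\xi_a-z_i[k]\|^2\le P[k]^2-\frac{\omega}{2}Q[k]^2 .$$

Since $P[k]+\|z_i[k]-y\|\le2S$, we get $\|z_i[k]-y\|\le P[k]-\omega Q[k]^2/(4S)$. Lemma 4.6 now gives (2).

Sum (2) over $K\le k\le2K+n$. The differences of $M$ telescope to at most $nS$, and the sum of $\sigma[k]$ tends to $nLc_1\ln2$. Also, $p[k]^2\le2Q[k]^2+2L^2\eta[k]^2$. It follows that

$$\sum_{k=K}^{2K+n}p[k]^2\le\frac{8n}{\lambda}S(S+Lc_1)+o(1).\tag{3}$$

Squaring Lemma 4.7 and using convexity of the square gives

$$\lambda D[k]^2\le D[k]^2-D[k+n]^2+\frac{4n}{\lambda}\sum_{t=k}^{k+n-1}p[t]^2 .$$

Sum this over $K\le k<2K$, and use (3) and $D[k]\le2S$. We obtain

$$\lambda E_K(D)\le4nS^2+32n^3\lambda^{-2}S(S+Lc_1)+o(1).$$

Dividing by $\lambda$ and letting $S\downarrow s^*$ completes the proof. ∎

**Corollary 4.9.** *In every execution covered by Theorem 4.8, the following hold.*

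*(a) For each $\delta>0$, the number of $k\le K$ with $D[k]\ge\delta$ is $O(\delta^{-2}\log K)$.*

*(b) The running averages $\bar x_i[K]=\frac1K\sum_{k<K}x_i[k]$ of the regular agents satisfy*

$$\|\bar x_i[K]-\bar x_j[K]\|=O(K^{-1/2}),\qquad \limsup_K\|\bar x_i[K]-y[\infty]\|\le s^* .$$

*(c) If $M[k]$ converges, then $D[k]\to0$. In particular, if all regular states converge, their limits coincide.*

*Proof.* Let $B=\sup_KE_K(D)<\infty$. Each block $2^m\le k<2^{m+1}$ contains at most $B/\delta^2$ times with $D[k]\ge\delta$, which proves (a). By Cauchy–Schwarz, $D$ sums to at most $\sqrt{2^mB}$ on this block. Hence $\sum_{k<K}D[k]=O(\sqrt K)$. This gives the first part of (b), and the second follows from Theorem 4.4(b). For (c), inequality (2) gives $Q[k]\to0$. Lemma 4.7 then gives $\limsup D\le(1-\omega^n)\limsup D$, and $D$ is bounded. ∎

### 4.4 The Disagreement That Adversaries Can Enforce

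A lower bound needs some condition on the costs. For example, if smooth costs share a minimizer and all regular agents start there, they never move. In the standard implementation, let $y^\circ$ be the value of $y[\infty]$ obtained when all Byzantine agents echo auxiliary points. This point does not depend on the messages about states.

**Definition 4.10.** An instance is *non-degenerate* if the regular costs have Lipschitz gradients and

$$0\notin\operatorname{conv}\{\nabla f_i(y^\circ):v_i\in\mathcal R\}.$$

The displayed condition says that $y^\circ$ minimizes no weighted average of the regular costs. Such instances exist on every network.

**Proposition 4.11.** *For every $(2F+1)$-robust graph, every $F$-local set and every $d\ge2$, there is a non-degenerate instance in which each regular agent starts at its unique minimizer.*

**Theorem 4.12 (Lower bound).** *Consider the standard implementation of Algorithm 2 on a $(2F+1)$-robust graph, with $d\ge2$ and a non-degenerate instance.*

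*(a) If some exposed agent is a root, there are $c>0$ and $K_0$ with the following property. For every nonnegative sequence $a$ with $\sup_KE_K(a)\le1$, some attack gives $D[k]\ge c\,a[k]$ for all $k\ge K_0$.*

*(b) If some exposed agent is not a root, some attack gives $\limsup_K\frac1K\sum_{k\le K}D[k]>0$.*

*Both attacks echo on all Byzantine links but one.*

The proofs are in Appendices A and B. Rescaling $a$ in part (a) and combining it with Theorem 4.8 gives our main characterization.

**Corollary 4.13.** *In the setting of Theorem 4.12, suppose that there is an exposed agent and that every exposed agent is a root. Then*

$$a\text{ is enforceable}\iff\sup_{K\ge1}\ \sum_{k=K}^{2K-1}a[k]^2<\infty .$$

For example, the indicator of the powers of two is enforceable. Thus the states need not reach consensus, and the $\log K$ in Corollary 4.9(a) is tight. The sequence $(k+1)^{-1/2}$ is also enforceable, while $(k+1)^{-\beta}$ is not for any $\beta<1/2$.

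A cleverer way of averaging might still cancel the disagreement. The next result, proved in Appendix C, rules this out in the worst case.

**Theorem 4.14 (Optimality of the running average).** *Let $d\ge2$ and $F\ge1$. On the complete graph with $4F$ regular and $F$ Byzantine agents, there are costs, an attack, regular agents $v_i,v_j$ and a constant $c>0$ such that the standard implementation of Algorithm 2 satisfies*

$$\operatorname{dist}\big(\operatorname{conv}\{x_i[k]:k\le K\},\ \operatorname{conv}\{x_j[k]:k\le K\}\big)\ge\frac{c}{\sqrt{K+1}}\qquad\text{for all }K.$$

### 4.5 The Redundancy Needed by the Min-Max Filter

The following theorem, proved in Appendix D, shows that the condition in Theorem 4.4(c) is the weakest possible in terms of robustness.

**Theorem 4.15 (Exact threshold).** *For all $d,F\ge1$, there is an undirected $(2d+1)F$-robust graph with $F$ Byzantine agents that has the following property. For any $c_1,c_2>0$, there are differentiable costs with unique minimizers such that, when the Byzantine agents echo, Algorithm 1 with equal weights keeps one regular agent at $e_1$ and another at $-e_1$ forever. This holds for every way of breaking ties.*

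## 5 Discussion

### 5.1 Redundancy and Consensus

The results above describe what the additional redundancy of Algorithm 1 buys. With it, the states agree in the limit. On undirected $(2F+1)$-robust graphs, Algorithm 2 already achieves any fixed tolerance at all but $O(\log K)$ of the first $K$ iterations. Reporting the running average removes these exceptions. It costs $O(d)$ operations per iteration and no communication.

Below its threshold, Algorithm 1 can be worse than Algorithm 2. The graph of Theorem 4.15 is undirected and $(2F+1)$-robust, so Corollary 4.9 applies to it. Removing the min-max filter thus turns permanent disagreement into consensus of the running averages.

### 5.2 Origin of the Budget

A sideways displacement of size $\delta$ costs the adversaries about $\delta^2$ of distance from the auxiliary point. Between times $K$ and $2K$, the gradients can restore only about $Lc_1\ln2$ of that distance. The lower bound shows that the adversaries can spend a constant amount of distance on any schedule. Corollary 4.9(c) also offers an explanation for the merging trajectories seen in [7]: under its hypotheses, an attack that lets the states settle must let them agree.

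### 5.3 Scope of the Results

Our lower bounds concern the algorithms of [7], not all resilient algorithms. The auxiliary points already agree on $(2F+1)$-robust graphs, but they use no information about the costs after initialization. Our results concern the states that do. We do not improve the radius $s^*$. The factor $n^3\omega^{-3n}$ in Theorem 4.8 is exponential in $n$, and we do not claim that it is optimal.

## 6 Conclusion and Future Work

We characterized the disagreement that Byzantine agents can enforce under the distance filter, up to a constant factor, for equal weights and non-degenerate instances with $d\ge2$ in which all exposed agents are roots. We also showed that the robustness threshold for the algorithm with the min-max filter is exact. It remains open how the budget depends on the size of the network, and which profiles are enforceable when the auxiliary point already minimizes a weighted average of the costs.

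## Appendix A: Proof of Proposition 4.11

The point $y^\circ$ depends on the costs only through their minimizers $x_i^*$, and its components are computed separately. We therefore choose the minimizers first.

Give the minimizers distinct first components $\alpha_i$, and let $\alpha$ be the resulting first component of $y^\circ$. Choose a regular agent $v_j$ such that $\alpha_i\ne\alpha$ for all $i\ne j$. Let the second component of $x_j^*$ be $1$, and let all components of all minimizers not yet specified be $0$.

Each regular agent other than $v_j$ keeps the second auxiliary component $0$. Indeed, it receives at most one nonzero value in that component and discards it. Hence $y^\circ=\alpha e_1$.

Now let

$$f_i(x)=\sqrt{1+(x-x_i^*)^TA_i(x-x_i^*)},$$

where $A_j=I$ and $A_i=I+\frac12\operatorname{sign}(\alpha_i-\alpha)(e_1e_2^T+e_2e_1^T)$ for $i\neq j$. These matrices are positive definite. So the costs satisfy Assumption 4.1, have Lipschitz gradients, and have unique minimizers.

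The vector $-\nabla f_i(y^\circ)$ is a positive multiple of $A_i(x_i^*-y^\circ)$. The second component of the latter is $1$ for $i=j$, and $|\alpha_i-\alpha|/2>0$ otherwise. No convex combination of the gradients can therefore vanish. ∎

## Appendix B: Proof of Theorem 4.12

The Byzantine agents always echo auxiliary points. Then $y[\infty]=y^\circ$, and $\nu[k]$ is a fixed, exponentially decaying sequence. Translate so that $y^\circ=0$, and take $\omega=1/N$. By separation and continuity, there are a unit vector $u$ and constants $\gamma,\zeta>0$ such that

$$\langle\nabla f_i(x),u\rangle\le-\gamma\qquad\text{for all }v_i\in\mathcal R\text{ and }\|x\|\le2\zeta.\tag{4}$$

Let $v_1$ be the exposed agent in the statement, and fix one Byzantine link into $v_1$. States are echoed on all other Byzantine links.

### Proof of part (a)

Choose a unit vector $\tau\perp u$, and define

$$H[k]=\min_{v_i\in\mathcal R}\langle x_i[k],u\rangle,\qquad s[k]=\min\{\zeta,(H[k]-\nu[k])_+\}.$$

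On the chosen link, the adversary sends

$$m[k]=y_1[k]+\sqrt{s[k]^2-\varphi[k]^2}\;u+\varphi[k]\,\tau,$$

where $\varphi[k]\in[0,s[k]]$ will be specified below. This message is always retained, because

$$\|m[k]-y_1[k]\|=s[k]\le(H[k]-\nu[k])_+\le\|x_1[k]-y_1[k]\| .$$

*Step 1: the averages enter the region where (4) holds.* We have $\|m[k]\|\le\zeta+\nu[k]$. Thus Lemma 4.6 applies to $v_1$ with $\delta=\omega(M[k]-\zeta)_+$, and gives

$$(M[k+n]-\zeta)_+\le(1-\omega^n)(M[k]-\zeta)_++\sigma[k].$$

Here $\sigma[k]\to0$, and Lemma 4.5 bounds $M[0],\dots,M[n-1]$ independently of $\varphi$. So there is a time $K_1$, independent of $\varphi$, such that $M[k]+2\nu[k]\le2\zeta$ for $k\ge K_1$. By Lemma 4.5, inequality (4) then applies at every $z_i[k]$.

Let $\Lambda$ be a Lipschitz constant for the gradients. Increase $K_1$ so that, for $k\ge K_1$,

$$k\ge\max\{1,c_2\},\qquad \nu[k]\le\zeta/4,\qquad 2\nu[k]\le\gamma\eta[k]/2,\qquad \Lambda\eta[k]\le1/2 .$$

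*Step 2: the states stay away from the auxiliary point.* Let $\psi[k]=s[k]-\sqrt{s[k]^2-\varphi[k]^2}$. Every retained state other than $m[k]$ has inner product at least $H[k]$ with $u$, and

$$\langle m[k],u\rangle\ge\min\{\zeta,H[k]\}-2\nu[k]-\psi[k].$$

For $k\ge K_1$, the gradient step adds at least $\gamma\eta[k]$ in direction $u$. The deficit $Z[k]=(\zeta-H[k])_+$ therefore satisfies

$$Z[k+1]\le\big(Z[k]+\psi[k]-\gamma\eta[k]/2\big)_+ .\tag{5}$$

Choose $K_2$ with $\frac\gamma2\sum_{k=K_1}^{K_2-1}\eta[k]\ge3\zeta$, and use $\varphi[k]=0$ for $k<K_2$. Since $Z[K_1]\le3\zeta$, we get $Z[K_2]=0$.

Fix $\kappa>0$ with $4\kappa^2/\zeta\le\min\{\zeta/4,\ \gamma c_1/6\}$. We claim that for $k\ge K_2$, any sequence of choices

$$\varphi[k]\in\{0,\ \kappa a[k+1]\}$$

satisfies $\varphi[k]\le s[k]$ and keeps $Z[k]\le\zeta/2$.

For $K_2\le j\le k$, cover the integers from $j+1$ to $k+1$ by intervals of the form $[K,2K)$. Since $\eta[t]\ge c_1/(2t)$ for $t\ge c_2$, this gives

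$$\sum_{t=j}^ka[t+1]^2\le1+\log_2\frac{k+1}{j}\le1+\frac3{c_1}\sum_{t=j}^k\eta[t].\tag{6}$$

Suppose that $Z[t]\le\zeta/2$ for $K_2\le t\le k$. For these $t$ we have $s[t]\ge\zeta/4\ge\kappa\ge\kappa a[t+1]$, so both choices are allowed. Moreover,

$$\psi[t]\le\frac{\varphi[t]^2}{s[t]}\le\frac{4\kappa^2}{\zeta}a[t+1]^2 .$$

Iterating (5) from $Z[K_2]=0$ and applying (6), we find

$$Z[k+1]\le\max_{K_2\le j\le k}\Big(\sum_{t=j}^k\big(\psi[t]-\gamma\eta[t]/2\big)\Big)_+\le\frac{4\kappa^2}{\zeta}\le\frac\zeta2 .$$

The claim follows by induction.

*Step 3: one of the two choices creates disagreement.* Fix $k\ge K_2$. The two candidate messages have the same distance from $y_1[k]$. So $v_1$ retains the same neighbors, with the same weights, in both cases. The two resulting values of $z_1[k]$ are at least $\omega\kappa a[k+1]$ apart. Since $\Lambda\eta[k]\le1/2$, the two values of $x_1[k+1]$ are at least $\omega\kappa a[k+1]/2$ apart.

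The next state of any other regular agent is the same in both cases. One choice therefore gives $D[k+1]\ge\omega\kappa a[k+1]/4$, and the adversary makes that choice. This proves (a) with $c=\omega\kappa/4$ and $K_0=K_2+1$, neither of which depends on $a$. ∎

### Proof of part (b)

On the chosen link, the adversary sends the state $y_1[k]$, which is always retained. By Lemma 4.5, $\rho_1[k+1]\le(1-\omega)M[k]+\varepsilon[k]$. Therefore

$$D[k+1]\ge M[k+1]-\rho_1[k+1]\ge M[k+1]-M[k]+\omega M[k]-\varepsilon[k].\tag{7}$$

Let $\mathcal T$ be the nonempty set of regular agents that cannot be reached from $v_1$ by a regular path. The regular in-neighbors of its members lie in $\mathcal T$, and their Byzantine in-neighbors echo. So its members average only states of agents in $\mathcal T$.

Suppose that $M[k]<\zeta$ for all large $k$. Then (4) shows that $\min_{v_i\in\mathcal T}\langle x_i[k],u\rangle$ eventually increases by at least $\gamma\eta[k]$ at each step. This is impossible, since $\sum_k\eta[k]=\infty$. Hence $M[K]\ge\zeta$ for infinitely many $K$.

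Choose $\theta\in(0,1)$ with $Lc_1\ln(1/\theta)<\zeta/2$. For every large such $K$, the bound $M[k+1]\le M[k]+\varepsilon[k]$ gives $M[k]\ge\zeta/2$ throughout $\theta K\le k\le K$. Sum (7) over $\theta K\le k<K$. Since $M$ is bounded, we obtain

$$\sum_{k\le K}D[k]\ge\frac{\omega\zeta(1-\theta)}{2}K-O(1).\qquad∎$$

## Appendix C: Proof of Theorem 4.14

The complete graph on $5F$ agents is $(2F+1)$-robust. Indeed, the smaller of two disjoint sets has at least $\lceil5F/2\rceil\ge 2F+1$ agents outside it.

Let $k_0$ be the first $k\ge1$ with $5\eta[k]\le\eta[0]$, and define $\mu$ by $\mu\sum_{k<k_0}\eta[k]=1/4$. Split the regular agents into groups $+$ and $-$ of size $2F$, with costs

$$f^\pm(x)=\mu\max\Big\{1-x^{(1)}\mp x^{(2)},\ \tfrac14\|x\mp e_2\|\Big\}.$$

These satisfy Assumption 4.1 and have unique minimizers $\pm e_2$. For $\|x\|\le1/4$, the first term is strictly larger, since $1-\sqrt2/4>5/16$. Thus $\nabla f^\pm(x)=-\mu(e_1\pm e_2)$ there.

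At time $0$, the Byzantine agents send $\mp e_2$ to group $\pm$, as both state and auxiliary point. Each regular agent discards $F$ of the $3F$ opposite values, and keeps $2F$ values of each sign. Hence $z_i[0]=y_i[1]=0$. From then on the Byzantine agents echo auxiliary points, which remain $0$.

We maintain states of the form $h[k]e_1\pm\xi[k]e_2$ with $0<h[k]\le1/4$, starting from $h[1]=\xi[1]=\mu\eta[0]$. At time $k\ge1$, the Byzantine agents choose $b[k]\in[0,h[k]]$ and send to group $\pm$ the state

$$b[k]e_1\pm\sqrt{h[k]^2-b[k]^2}\;e_2 .$$

All regular states have the same norm, and this message has no larger norm. So nothing is discarded. The regular states average to $h[k]e_1$, which gives $\|z_i[k]\|\le h[k]\le1/4$ and

$$h[k+1]=\tfrac45h[k]+\tfrac15b[k]+\mu\eta[k],\qquad \xi[k+1]=\tfrac15\sqrt{h[k]^2-b[k]^2}+\mu\eta[k].$$

For $1\le k<k_0$, take $b[k]=h[k]$. Then $h$ increases to $h[k_0]=1/4$. For $k\ge k_0$, take $b[k]=1/4-5\mu\eta[k]$, which is nonnegative by the choice of $k_0$. Then $h$ stays at $1/4$, and $\xi[k+1]\ge\sqrt{\mu\eta[k]/20}$.

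Every $\xi[k]$ is positive, including $\xi[0]=1$. So there is $c>0$ with $\xi[k]\ge c/\sqrt{k+1}$ for all $k$. Up to time $K$, the states of group $\pm$ thus lie in the half-space $\pm x^{(2)}\ge c/\sqrt{K+1}$, and so do their convex hulls. ∎

## Appendix D: Proof of Theorem 4.15

### The graph

Let $r=(2d+1)F$ and $q=100r$. The regular agents form two mirror-image sides, indexed by $\varsigma\in\{+1,-1\}$.

- Each side has $r$ *gates*.
- Each gate is adjacent to its own $2dF$ *satellites*, which belong to the opposite side. There are $F$ of each of $2d$ types: *far*, *near*, and $(\ell,+)$, $(\ell,-)$ for $2\le\ell\le d$.
- Each satellite is also adjacent to its own $q$ *anchors*, which belong to the satellite's side.
- The gates and anchors of side $\varsigma$ form a clique $\mathcal C_\varsigma$, called a *core*.
- The $F$ Byzantine agents are adjacent to all agents in both cores.

There are no other edges. Each core has $n_c=r+2dFrq$ agents.

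Let $\mathcal S$ be a nonempty set that is not $r$-reachable. Every agent outside the cores has at least $r$ neighbors in a core, so $\mathcal S$ meets some core $\mathcal C_\varsigma$. It then omits at most $r-1$ agents of this clique, and hence contains one of its gates. That gate has exactly $r$ neighbors outside $\mathcal C_\varsigma$, so $\mathcal S$ contains one of them. Each of these has at least $r$ neighbors in $\mathcal C_{-\varsigma}$, so $\mathcal S$ meets that core too.

Consequently $\mathcal S$ omits at most $r-1$ agents of each core. Since $n_c\ge2r$, any two such sets intersect. The graph is therefore $r$-robust.

### The costs

Let $B=2+1/c_2$, and choose $\lambda>0$ with $2B\lambda\eta[0]\le1$. Each satellite $v_i$ on side $\varsigma$ has a direction $u_i$ and a slope $\lambda_i$:

| Type | $u_i$ | $\lambda_i$ |
|---|---|---|
| far | $\varsigma e_1$ | $2B\lambda$ |
| near | $\varsigma e_1$ | $\lambda$ |
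| $(\ell,\pm)$ | $\pm e_\ell$ | $\lambda$ |

Its minimizer is $x_i^*=\varsigma e_1+\lambda_i\eta[0]u_i$. A core agent on side $\varsigma$ has $x_i^*=\varsigma e_1$ and $\lambda_i=\lambda$.

Set $f_i(x)=\lambda_i\chi(\|x-x_i^*\|)$, where $\chi(0)=0$ and $\chi'(t)=\min\{1,\,2t/(\lambda\eta[0])\}$. These Huber costs are differentiable, have unique minimizers, and satisfy Assumption 4.1. The Byzantine agents echo both states and auxiliary points.

### The auxiliary points

We claim that at every time, each gate on side $\varsigma$ has auxiliary point $\varsigma\upsilon e_1$ for some $\upsilon>0$.

Consider first a component $\ell\ge2$. Initially, satellites of type $(\ell,+)$ have nonnegative values, those of type $(\ell,-)$ have nonpositive values, and all other regular agents have value $0$. This property is preserved. A satellite averages its own value with zeros. A core agent receives at most $F$ positive and at most $F$ negative values, and discards all of them.

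In the first component, mirror-image agents always have opposite values, because the weights are equal. Let $\mu[k]$ be the mean value on $\mathcal C_{+1}$. We show by induction that:

- $\mu[k]>0$;
- all values on $\mathcal C_{+1}$ lie within $\mu[k]/10$ of $\mu[k]$;
- all regular values have absolute value at most $2\mu[k]$.

These statements hold at time $0$, with $\mu[0]=1$. Assume them at time $k$ and write $\mu=\mu[k]$.

An agent of $\mathcal C_{+1}$ averages the $n_c$ values of its core, after adding at most $r$ values and deleting at most $2F\le r$. All these values are within $3\mu$ of $\mu$. Its new value therefore differs from $\mu$ by at most $6r\mu/(n_c-r)\le0.03\mu$. Hence $\mu[k+1]\ge0.97\mu$, and the new values on $\mathcal C_{+1}$ lie within $0.06\mu\le\mu[k+1]/10$ of their mean.

A satellite averages at least $q-2F$ anchor values, of absolute value at most $1.1\mu$, with at most two other values, of absolute value at most $2\mu$. Its new absolute value is at most $1.2\mu\le2\mu[k+1]$. This completes the induction and proves the claim.

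### The states

Let $\bar\eta[0]=\eta[0]$ and $\bar\eta[k]=\eta[k-1]$ for $k\ge1$. Consider any sequence with

$$t[0]=\eta[0],\qquad t[k+1]=w[k]\,t[k]+\eta[k],\qquad 0\le w[k]\le1/4.\tag{8}$$

It satisfies

$$t[k]\le2\eta[0]\qquad\text{and}\qquad\bar\eta[k]\le t[k]\le B\bar\eta[k].\tag{9}$$

Only the last inequality needs comment. We have $t[1]\le\frac54\eta[0]$ and $t[2]\le\eta[0]+\eta[1]=B\eta[1]$. For $k\ge2$, we have $\eta[k-1]\le2\eta[k]$, so inductively $t[k+1]\le(B/2+1)\eta[k]\le B\eta[k]$.

We now prove by induction that the core agents of side $\varsigma$ are at $\varsigma e_1$, and that each satellite $v_i$ of that side is at $\varsigma e_1+\lambda_it_i[k]u_i$, with $t_i$ obeying (8). This holds initially. Assume it up to time $k$. By (9), every displacement $\lambda_it_i[k]$ is positive, and those of the far satellites strictly exceed all the others. We treat side $+1$; the other side is handled in the same way.

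*Gates.* A gate receives $e_1$ from its core and from the Byzantine agents. Its own distance from its auxiliary point $\upsilon e_1$ is less than $1+\upsilon$. Each of its satellites is at distance at most $1+\upsilon+\lambda_it_i[k]$, with equality for the far ones. So the distance filter discards exactly its $F$ far satellites.

Among the remaining states, the $F$ near satellites have the smallest first components. For $\ell\ge2$, only the $F$ satellites of type $(\ell,+)$ have positive $\ell$-th component, and only the $F$ of type $(\ell,-)$ have negative $\ell$-th component. The min-max filter discards all of these. The gate thus averages only copies of its minimizer $e_1$, and stays there.

*Anchors.* An anchor receives just one state different from $e_1$, namely that of its satellite. If this state survives the distance filter, it is the unique extreme value in some component and is discarded. The anchor stays at $e_1$.

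*Satellites.* A satellite $v_i$ receives $q$ copies of $e_1$, and receives $-e_1$ from its gate. The latter has strictly the smallest first component, so one of the filters discards it. At most $r$ states are discarded in total. Hence

$$z_i[k]=e_1+\lambda_i\,w\,t_i[k]\,u_i\qquad\text{for some }0<w\le1/4 .$$

By (9), $w\,t_i[k]\le\eta[0]/2$. So $x_i^*-z_i[k]$ is a positive multiple of $u_i$ with length at least $\lambda\eta[0]/2$, and $\nabla f_i(z_i[k])=-\lambda_iu_i$. The gradient step gives $t_i[k+1]=w\,t_i[k]+\eta[k]$, as in (8).

This completes the induction. The two cores remain at $e_1$ and $-e_1$ forever. ∎
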